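\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\scap}{cap}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Exact Miss-Distance Guarantee for Collision Avoidance with\\
Inexact Bearings up to a Sharp Hazard-Speed Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends the miss-distance game of Molloy, Perez, and Williams from exact
bearings to bearings with adversarial errors of at most $\varepsilon\le\pi/3$, and from
constant speed to any compact envelope of positive speeds and turn rates. When the ratio
$v\le1$ of the hazard's speed to the aircraft's top speed is at most $\cos\varepsilon$,
the best miss-distance that a deterministic strategy can guarantee is found explicitly in
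every dimension $d\ge2$. For larger $v$ the formula fails at long range. For a
constant-speed aircraft, one strategy that knows neither the range nor the hazard's speed
is shown to be optimal whenever $v\le\cos\varepsilon$ in the plane, and whenever
$5\varepsilon\le\arccos v$ in any dimension.
\end{abstract}

\section{Introduction}

A small unmanned aircraft may have to avoid a collision with the help of a single camera
or microphone array. These sensors do not measure range, and they measure direction only
approximately. A detect and avoid (DAA) system built on them needs a manoeuvre whose
guarantee survives bearing errors, and its designer needs to know whether any other use of
the measurements could do better. In this paper, we address both needs by solving a
differential game with imperfect information.

\subsection{Motivation}

Molloy, Perez, and Williams \cite{MPW} considered a constant-speed aircraft with a bounded
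turn rate and an agile hazard, meaning one that can change direction instantaneously. They
found that turning directly away from the hazard maximises the worst-case miss-distance in
three dimensions, whatever the range and for every hazard no faster than the aircraft.
Their strategy assumes that the exact bearing is always available. They left open the
effects of noise, discretisation, limited fields of view, aircraft performance constraints,
and multiple hazards.

Exactness is an essential assumption for that strategy. In a head-on encounter, arbitrarily
small errors can make it weave into a stationary hazard from any range
(Proposition~\ref{prop:fragile}). Nor does the perfect-information game determine what
is achievable with errors. If the measurement leaves in doubt which side the hazard is on,
then any turn may be a turn towards it. The aircraft might profit from waiting, from probing,
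or from changing its plane of turn as measurements accumulate, and a proof of optimality
must account for all of these options.

\subsection{Related Work}

The miss-distance criterion is due to Merz \cite{Merz}. Exarchos, Tsiotras, and Pachter
\cite{ETP15,ETP16} solved the planar game of kind against an agile pursuer, and
\cite{MPW} treated the corresponding game of degree in three dimensions by the method of
Isaacs \cite{Isaacs}. These works are the closest to ours. The exact-bearing,
constant-speed solution, including the curves that we generalise in Sec.~\ref{sec:level},
belongs to them. Evaders with coupled limits on speed and turn rate were studied by Scott
and Leonard \cite{SL} under a time-to-capture criterion.

More recent work considers minimum-time escape from one or two agile pursuers with perfect
information \cite{BMS,BCMS}, and feedback laws that preserve a prescribed safety margin
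\cite{Marinho,WK}. The law of \cite{Marinho} needs no range, but it uses the bearing rate
and time to collision, and its conditions are sufficient rather than optimal.

Adversarial bearing errors were studied by Vander Hook and Isler \cite{VI} for the pursuer
in lion-and-man games without turn constraints. It is also well known in hybrid control that
small noise can defeat memoryless obstacle avoidance and that memory is the remedy
\cite{SMTT,BBD}. We are not aware of an earlier determination of the best miss-distance
under bearing errors. Our proofs borrow two standard devices: planning against everything an
agile opponent can reach (as in \cite{BCMS}), and sampled feedback in the manner of
Krasovskii and Subbotin \cite{KS}.

\subsection{Contributions}

Let $v\le1$ be the speed ratio, $\varepsilon\le\pi/3$ the error bound, $r_0$ the initial
range, and $\hat\theta$ the first measured bearing angle. We obtain two main results for
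deterministic strategies.
\begin{enumerate}
\item If $v\le\cos\varepsilon$, the best guaranteed miss-distance is
$W(r_0,\hat\theta-\varepsilon)$, where $W$ is the explicit function \eqref{eq:W}. This
holds in every dimension $d\ge2$ and for every envelope of speeds and turn rates of the
form \eqref{eq:motion}. Any separation that can be guaranteed at all can then be guaranteed
by one turn, chosen without the range from that separation, $v$, and the first measurement.
If $v>\cos\varepsilon$, the formula fails for large $r_0$ (Theorem~\ref{thm:value}).
\item For a constant-speed aircraft, a bearing-only strategy whose sole parameter is
$\varepsilon$ attains this value at all ranges simultaneously. It does so for every
$v\le\cos\varepsilon$ if $d=2$, and for every $v$ with $5\varepsilon\le\arccos v$ in any
dimension (Theorem~\ref{thm:strategy}).
\end{enumerate}
With $\varepsilon=0$, constant speed, and $d=3$, we recover the main conclusion of
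\cite{MPW}, that one bearing-only strategy is optimal for all $v\le1$. The main new
difficulty is the case $\hat\theta<\varepsilon$. There we construct, backwards in time and
against an arbitrary strategy, a hazard that stays hidden in the cone of uncertainty for as
long as it needs to.

Section~\ref{sec:problem} defines the game and Sec.~\ref{sec:solution} solves it.
Section~\ref{sec:properties} develops the bearing-only strategy and some consequences for
other sensors. Section~\ref{sec:numbers} gives a numerical illustration, and
Sec.~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}\label{sec:problem}

We work in $\mathbb R^d$ with $d\ge2$. We write $\mathbb S$ for the unit sphere,
$\angle(\cdot,\cdot)\in[0,\pi]$ for the angle between two vectors, $y^+=\max\{y,0\}$, and
$\scap(a,\varepsilon)=\{b\in\mathbb S:\angle(a,b)\le\varepsilon\}$.

\subsection{Equations of Motion and Sensor Model}

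The aircraft has position $X$ and heading $e\in\mathbb S$, with $X(0)=0$ and $e(0)=e_0$.
The hazard has position $P$. These are Lipschitz functions of time that satisfy, almost
everywhere,
\begin{equation}\label{eq:motion}
\dot X=se,\qquad \|\dot e\|\le\omega,\qquad (s,\omega)\in U,\qquad \|\dot P\|\le v .
\end{equation}
The \emph{envelope} $U$ is any compact subset of $(0,1]\times(0,\infty)$ that contains a
point with $s=1$, and the aircraft selects $(s,\omega)$ measurably. The constant-speed
aircraft of \cite{MPW} has $U=\{(1,1)\}$, with lengths measured in turn radii. We assume
$0\le v\le1$, since a faster agile hazard can always force a collision. The line-of-sight
vector, range, bearing, and bearing angle are
\[
R=P-X,\qquad r=\|R\|,\qquad b=R/r,\qquad \theta=\angle(e,b).
\]
The aircraft's attitude is a rotation $O(t)$ with $O(0)=I$ and $e=Oe_0$. The aircraft may
roll as it likes, subject to some finite bound on the rate.

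A \emph{sensor} is a family of nonempty closed sets that cover $\mathbb S$. At each time
before a collision it reports a member $C(t)$ that contains the bearing in body axes,
$O(t)^{\top}b(t)$. The adversary chooses which such member is reported. The
\emph{$\varepsilon$-error sensor} consists of all caps of radius $\varepsilon$, so
$\varepsilon=0$ gives exact bearings. A finite family of cells describes a quantiser.

\subsection{Differential Game Formulation with Inexact Bearings}

A \emph{strategy} assigns an aircraft motion to every report signal, in such a way that
signals that agree on $[0,t]$ give motions that agree on $[0,t]$. A \emph{play} of a
strategy consists of a hazard path and a report signal that is valid for that path and the
resulting motion. It ends only if $r$ reaches zero.

We require the closed loop to have solutions: every play on an interval $[0,t]$, $t\ge0$,
must be continuable along every continuation of the hazard's path. This is automatic for
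strategies that use only $C(0)$. It is also automatic for the $\varepsilon$-error sensor
with $\varepsilon>0$, because a report centred on the true bearing can be held for a time
that is bounded below while $r$ is bounded away from zero.

The best guaranteed miss-distance from range $r_0>0$ with first report $C$ is
\begin{equation}\label{eq:J}
J(r_0,C)=\sup_{\text{strategies}}\ \
\inf_{\substack{\text{plays with}\\ r(0)=r_0,\ C(0)=C}}\ \ \inf_{t}\,r(t).
\end{equation}
We take the least range over all time, rather than the first local minimum as in
\cite{MPW}, so the guarantee also excludes a later second approach. The supremum is taken
separately for each $r_0$ and $v$. Upper bounds on $J$ therefore apply even to an aircraft
that knows both and remembers every report.

\section{Differential Game Solution}\label{sec:solution}

In this section, we introduce a candidate value function and describe its level curves. We
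then bound $J$ from below with a single turn and from above with an explicit hazard.

\subsection{Candidate Value Function and Its Level Curves}\label{sec:level}

Let $\beta=\arccos(-v)$, and for $\kappa,\theta\in[-\pi/3,\pi]$ define
\begin{gather}
B(\kappa)=\min_{(s,\omega)\in U}\frac{(v+s\cos\kappa)^+}{\omega},\qquad
c(\kappa)=\int_\kappa^\pi B(\sigma)\,d\sigma,\label{eq:B}\\
W(r,\theta)=\max_{\theta\le\kappa\le\pi}\big[r\cos(\kappa-\theta)-c(\kappa)\big]^+ .
\label{eq:W}
\end{gather}
Here $B(\kappa)$ is the least separation lost per radian of turn, measured along a fixed
direction at angle $\kappa$ from the heading. A negative $\theta$ will represent a hazard
on the side towards which the aircraft turns. The function $B$ is Lipschitz, depends only
on $|\kappa|$, is nonincreasing in $|\kappa|$, and is positive exactly when
$\kappa<\beta$. The function $W$ is continuous.

For a separation $m>0$, define the following functions of $\kappa$:
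\begin{equation}\label{eq:curve}
A=m+c,\qquad \varrho=\sqrt{A^2+B^2},\qquad
\phi=\arctan(B/A)\in[0,\pi/2),\qquad \Theta=\kappa-\phi .
\end{equation}

\begin{proposition}\label{prop:level}
The function $\Theta$ is strictly increasing and its image contains $[-\pi/3,\pi]$. The
critical range $r_m(\theta)=\varrho(\Theta^{-1}(\theta))$ is strictly decreasing on
$[-\pi/3,\beta]$ and equals $m$ on $[\beta,\pi]$. Moreover,
\begin{equation}\label{eq:level}
W(r,\theta)\ge m\iff r\ge r_m(\theta),\qquad\text{and}\qquad W(r_m(\theta),\theta)=m .
\end{equation}
On compact subintervals of $(m,r_m(-\pi/3))$, the quantities $\kappa$, $\phi$, and
$\Theta$ are Lipschitz functions of $r=\varrho(\kappa)$, and $d\Theta/dr=-\cos\phi/B$.
\end{proposition}

\begin{proof}
We first show that $L=A-B'\ge m$ wherever $B$ is differentiable. For $\kappa\ge0$ this holds
because $B'\le0$. Let $\kappa=-\xi<0$, and let $(s,\omega)$ attain the minimum in
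\eqref{eq:B}. The smooth function $\sigma\mapsto(v+s\cos\sigma)/\omega$ touches $B$ from
above at $\kappa$, so
\[
B'(\kappa)=(s/\omega)\sin\xi\le B(\kappa)\tan\xi\le2\xi B(\kappa)\le c(\kappa).
\]
Here we used $\tan\xi\le2\xi$ on $[0,\pi/3]$, and $B\ge B(\kappa)$ on $[-\xi,\xi]$.

Since $A'=-B$, differentiating \eqref{eq:curve} gives
\[
\varrho'=-L\sin\phi,\qquad \Theta'=L\cos\phi/\varrho
\]
almost everywhere. Also $\Theta(-\pi/3)<-\pi/3$, and $\phi>0$ for $\kappa<\beta$, while
$\Theta=\kappa$ and $\varrho=m$ for $\kappa\ge\beta$. This proves every claim except
\eqref{eq:level}.

By \eqref{eq:W}, $W(r,\theta)\ge m$ if and only if $r\ge A(\kappa)/\cos(\kappa-\theta)$
for some $\kappa\in[\theta,\pi]$ with $\kappa-\theta<\pi/2$. The derivative of this
quotient is $\varrho\sin(\Theta-\theta)/\cos^2(\kappa-\theta)$, and
$|\Theta-\theta|<\pi/2$. The quotient is therefore least at $\kappa=\Theta^{-1}(\theta)$,
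where it equals $\varrho$. This gives the equivalence, and the equality follows by
continuity.
\end{proof}

\subsection{Aircraft Strategies}\label{sec:aircraft}

Suppose that the first report lies in $\scap(a,\varepsilon)$, where
$0\le\varepsilon\le\pi/3$. Put $\hat\theta=\angle(e_0,a)$ and
$\theta_0=\hat\theta-\varepsilon$. Choose a unit vector $n\perp a$ such that
\[
e_0=E(\hat\theta),\qquad\text{where}\quad E(\psi)=a\cos\psi+n\sin\psi .
\]
Fix $\kappa\in[\theta_0,\pi]$ with $\varphi=\kappa-\theta_0<\pi/2$, and put
$\mu=\varepsilon-\varphi$. In a \emph{committed turn with parameter $\kappa$}, the heading
is $e=E(\psi)$, where $\psi$ is nondecreasing, starts at $\hat\theta$, and never exceeds
$\pi$. The angle $\chi=\psi-\mu$, which starts at $\kappa$, obeys two rules.
\begin{enumerate}
\item While $\chi<\beta$, the aircraft uses a pair $(s,\omega)$ that attains $B(\chi)$ in
\eqref{eq:B}, and $\dot\chi=\omega$. We take the lexicographically least such pair. It is a
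Borel function of $|\chi|$, and the motion is found by inverting $t=\int d\chi/\omega$.
\item Once $\chi\ge\beta$, the aircraft flies at $s=1$. It may hold its heading or turn
further, provided that $\chi\le2\pi-\beta$.
\end{enumerate}

\begin{proposition}\label{prop:turn}
Let $b(0)\in\scap(a,\varepsilon)$. Let $k=E(\mu)$ if $\mu\le0$, and let $k$ be the point of
$\scap(a,\mu)$ nearest to $b(0)$ if $\mu>0$. For every hazard motion, and for as long as the
aircraft follows a committed turn with parameter $\kappa$,
\begin{equation}\label{eq:certificate}
r(t)\ge\ip{R(t)}{k}\ge r_0\cos\varphi-c(\kappa).
\end{equation}
\end{proposition}

\begin{proof}
In both cases $\angle(b(0),k)\le\varepsilon-\mu=\varphi$. Hence
$\ip{P(t)}{k}\ge r_0\cos\varphi-vt$, and it suffices to show that
$g(t)=vt+\ip{X(t)}{k}$ is at most $c(\kappa)$.

If $\mu\le0$, then $\ip ek=\cos\chi$. If $\mu>0$, then $\angle(e,k)\ge\psi-\mu=\chi$. So
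$\ip ek\le\cos\chi$ whenever $\chi\ge0$. It follows that $\dot g\le B(\chi)\dot\chi$ while
$0\le\chi<\beta$, and that $\dot g\le0$ under the second rule. This settles the case
$\kappa\ge0$.

Suppose that $\kappa<0$, and let $t_1$ be the time at which the first rule brings $\chi$ to
$|\kappa|$. The controls are even in $\chi$, so $X(t_1)=\ell E(\mu)$ for some $\ell>0$, and
\[
vt_1+\ell=\int_\kappa^{|\kappa|}B(\sigma)\,d\sigma .
\]
For $0<t<t_1$, both $X(t)$ and $X(t_1)-X(t)$ make angles of at most $\pi/3$ with $E(\mu)$.
A triangle whose base angles are at most $\pi/3$ has no side longer than its base, so
$\|X(t)\|\le\ell$. Thus $g\le vt_1+\ell$ on $[0,t_1]$. After $t_1$, the preceding paragraph
shows that $g$ increases by at most $c(|\kappa|)$.
\end{proof}

\subsection{Hazard Strategies}

Fix $m>0$. Let $\mathcal I$ be a compact subinterval of either $(m,r_m(0))$ or
$(r_m(0),r_m(-\pi/3))$, and regard $\kappa,\phi,\Theta$ as functions of $r\in\mathcal I$.
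The sign $\varsigma$ of $\Theta$ is $+1$ in the first case and $-1$ in the second, and
$0<|\Theta|<\pi$. Define
\begin{equation}\label{eq:feedback}
u(R,e)=v\left[-b\cos\phi+\varsigma\sin\phi\,
\frac{e-b\cos\theta}{\max\{\sin\theta,\sin|\Theta|\}}\right],
\qquad z=\theta-|\Theta(r)| .
\end{equation}
The function $u$ is Lipschitz for $r\in\mathcal I$, and $\|u\|\le v$. The next proposition
shows that a hazard with velocity $u$ preserves $z\le0$ forwards in time when
$\varsigma=+1$, and backwards in time when $\varsigma=-1$.

\begin{proposition}\label{prop:feedback}
There are constants $\eta,K,z_0>0$ such that, for every aircraft motion and at almost every
time at which $r\in\mathcal I$ and $\|\dot P-u\|\le\delta$,
\[
\dot r\le-\eta+K(z^++\delta),\qquad\text{and}\qquad
\varsigma\dot z\le K(|z|+\delta)\quad\text{if }|z|\le z_0 .
\]
\end{proposition}

\begin{proof}
We have
$\dot r\le-v\cos\phi-s\cos\theta+\delta\le-(v\cos\phi+s\cos\Theta)+z^++\delta$.
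The bracket is positive if $\varsigma=-1$, because then $|\Theta|<\pi/3$. If
$\varsigma=+1$, then $0<\kappa<\beta$ and the bracket equals
$(v+s\cos\kappa)\cos\phi+s\sin\kappa\sin\phi>0$. Compactness of $\mathcal I\times U$ gives
$\eta$.

Choose $z_0$ so that $\theta$ is bounded away from $0$ and $\pi$ when $|z|\le z_0$.
Differentiate $\cos\theta=\ip eb$, using $r\dot b=\dot R-\dot r\,b$ and
$|\ip{\dot e}{b}|\le\omega\sin\theta$. Up to errors bounded by a constant times
$|z|+\delta$, we obtain
\[
\varsigma\dot\theta\le\omega+\frac{s\sin\Theta-v\sin\phi}{r},\qquad
\dot r=-v\cos\phi-s\cos\Theta .
\]
By Proposition~\ref{prop:level}, $B\varsigma\dot z=B\varsigma\dot\theta+\dot r\cos\phi$,
where $B=r\sin\phi$ is bounded below on $\mathcal I$. Up to errors of the same size,
\begin{align*}
B\varsigma\dot z&\le B\omega+\sin\phi\,(s\sin\Theta-v\sin\phi)
-\cos\phi\,(v\cos\phi+s\cos\Theta)\\
&=B(\kappa)\,\omega-v-s\cos\kappa .
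\end{align*}
The last expression is nonpositive by \eqref{eq:B}.
\end{proof}

For a report $C$, define its signed angle from the nose by
\[
\theta_C=\begin{cases}
\min_{b\in C}\angle(e_0,b)&\text{if }e_0\notin C,\\
-\max\{\xi\in[0,\pi/3]:\scap(e_0,\xi)\subseteq C\}&\text{if }e_0\in C.
\end{cases}
\]
If $C=\scap(a,\varepsilon)$ with $\varepsilon\le\pi/3$, then
$\theta_C=\hat\theta-\varepsilon$.

\begin{proposition}\label{prop:upper}
For every sensor and every first report $C$, we have $J(r_0,C)\le W(r_0,\theta_C)$.
\end{proposition}

\begin{proof}
Fix a strategy, and let $G$ be the miss-distance that it guarantees in \eqref{eq:J}.

\emph{Step 1: if some play reaches range $r_1$ and bearing angle $\theta_1$, then
$G\le W(r_1,\theta_1)$.}
Let $m'>m>W(r_1,\theta_1)$. We show that the play can be continued until $r\le m'$, and we
may assume that $r_1>m'$. By \eqref{eq:level}, $r_1<r_m(\theta_1)\le r_m(0)$. We can thus
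take $\mathcal I$ with $\varsigma=+1$ and with $[m',r_1]$ in its interior, and initially
$z<0$.

Let the hazard evaluate $u$ at intervals of length $h$ and hold that velocity in between.
Each such step continues the play. While $r\in\mathcal I$,
Proposition~\ref{prop:feedback} applies with $\delta=O(h)$. After a further time $t$,
Gr\"onwall's inequality gives $z\le\delta(e^{Kt}-1)$, provided that this bound is below
$z_0$. For small $h$ we therefore have $\dot r\le-\eta/2$ as long as $t\le2r_1/\eta$ and
$r\in\mathcal I$. Hence $r$ reaches $m'$.

If $\theta_C\ge0$, the proposition follows by starting the hazard on a bearing in $C$ with
$\theta=\theta_C$.

\emph{Step 2: the case $\theta_C<0$.}
Let $m>W(r_0,\theta_C)$, so that $r_0<r_m(\theta_C)$. We show that $G\le m$. If
$r_0\le r_m(0)$, start the hazard dead ahead and apply Step~1. Otherwise choose
$r_1\in(r_m(0),r_0)$, and take $\mathcal I$ with $\varsigma=-1$ and with $[r_1,r_0]$ in its
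interior.

Let $(X,e)$ be the motion that the strategy assigns to the constant signal $C(t)\equiv C$.
It is determined before any hazard has been chosen. Extend it to $t<0$ by straight flight.
For each $\tau\ge0$, solve
\[
\dot P=u(P-X,e),\qquad P(\tau)=X(\tau)+r_1e(\tau)
\]
backwards from time $\tau$. At time $\tau$ we have $\theta=0$ and so $z<0$.
Proposition~\ref{prop:feedback} with $\delta=0$ shows that, in reverse time, $z$ stays
nonpositive and $r$ grows at rate at least $\eta$. Thus $r=r_0$ at a unique time
\[
T(\tau)\in[\tau-(r_0-r_1)/\eta,\ \tau).
\]
The solution depends continuously on $\tau$ and crosses $r=r_0$ at rate at least $\eta$, so
$T$ is continuous. Since $T(0)<0$ and $T(\tau)\to\infty$, there is a $\tau>0$ with
$T(\tau)=0$.

For this $\tau$, the hazard starts at range $r_0$, and on $[0,\tau]$ it satisfies
\begin{equation}\label{eq:hidden}
\theta\le|\Theta(r)|\le|\Theta(r_0)|<|\theta_C| .
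\end{equation}
However the aircraft rolls, the bearing in body axes stays in
$\scap(e_0,|\theta_C|)\subseteq C$. The constant signal is therefore valid, and we have
built a play that reaches range $r_1$ with $\theta=0$. Step~1 gives $G\le W(r_1,0)$.
Letting $r_1\downarrow r_m(0)$ and using \eqref{eq:level} gives $G\le m$.
\end{proof}

The bound also holds if the hazard must fly at speed exactly $v$, as in \cite{MPW}. Over each
step of a fine time grid, its displacement can be reproduced by two straight legs at speed
$v$. This leaves the sampled positions in Step~1 unchanged and preserves
$\theta<|\theta_C|$ in \eqref{eq:hidden}.

\subsection{Value of the Game and Optimal Strategies}

We now combine the two bounds.

\begin{theorem}\label{thm:value}
Let $d\ge2$, $0\le v\le1$, and $0\le\varepsilon\le\pi/3$, and let $U$ be any envelope.
Consider the $\varepsilon$-error sensor with first report $C=\scap(a,\varepsilon)$, and put
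$\hat\theta=\angle(e_0,a)$.
\begin{enumerate}
\item[(a)] If $v\le\cos\varepsilon$, then for every $r_0>0$,
\begin{equation}\label{eq:value}
J(r_0,C)=W(r_0,\hat\theta-\varepsilon).
\end{equation}
A separation $m>0$ can be guaranteed if and only if $r_0\ge r_m(\hat\theta-\varepsilon)$.
One committed turn, which depends neither on $r_0$ nor on later reports, guarantees it from
all such ranges.
\item[(b)] If $v>\cos\varepsilon$, there is a $\gamma=\gamma(v,\varepsilon)>0$ such that
\[
W(r_0,\hat\theta-\varepsilon)-\tfrac12\varepsilon^2r_0\le J(r_0,C)
\le\min\{W(r_0,\hat\theta-\varepsilon),\,(1-\gamma)r_0\}.
\]
In particular, \eqref{eq:value} fails for every $a$ and all sufficiently large $r_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives $J\le W(r_0,\theta_0)$ in both cases. Consider the turn
that holds its heading as soon as $\chi\ge\beta$. It respects the constraint $\psi\le\pi$,
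and so is a committed turn for all time, whenever
\begin{equation}\label{eq:feasible}
\varphi\ge\beta+\varepsilon-\pi=\varepsilon-\arccos v .
\end{equation}

(a) Here \eqref{eq:feasible} always holds. Given $m$, take $\kappa=\Theta^{-1}(\theta_0)$,
which does not depend on $r_0$. For $r_0\ge r_m(\theta_0)$, the right side of
\eqref{eq:certificate} is at least $\varrho\cos\phi-c=m$. The claims now follow from
\eqref{eq:level}.

(b) For the lower bound we may assume that $W>0$. Take a maximiser in \eqref{eq:W}. If it
violates \eqref{eq:feasible}, increase $\varphi$ to $\varepsilon-\arccos v$. This keeps
$\kappa\le\pi$, does not increase $c(\kappa)$, and lowers $r_0\cos\varphi$ by at most
$\varepsilon^2r_0/2$. Proposition~\ref{prop:turn} then applies.

For the remaining upper bound, choose
$\arccos v<\varepsilon_1<\varepsilon_2<\varepsilon$. Since $\cos\varepsilon_1<v$, there is a
$\lambda>0$ with
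\[
2\lambda\le\sin(\varepsilon_2-\varepsilon_1),\qquad
1-\gamma:=\sqrt{1+2\lambda\cos\varepsilon_1+\lambda^2}-v\lambda<1 .
\]
Fix a strategy, and report $\scap(O(jh)^{\top}a,\varepsilon)$ on each interval
$(jh,(j+1)h]$. This defines the aircraft's motion step by step, without reference to the
hazard. For small $h$, these reports are valid whenever $b\in\scap(a,\varepsilon_2)$.

Put $\tau=\lambda r_0$, and choose a unit vector $n'\perp a$ with $\ip{n'}{X(\tau)}\ge0$.
Let the hazard start on the bearing $b(0)=a\cos\varepsilon_1+n'\sin\varepsilon_1$ and fly
at speed $v$ towards $X(\tau)$. On $[0,\tau]$ we have $\|R(t)-R(0)\|\le2\lambda r_0$, so
$b(t)\in\scap(a,\varepsilon_2)$ and the reports are valid. Since $\|X(\tau)\|\le\tau$ and
$\ip{b(0)}{X(\tau)}\ge-\tau\cos\varepsilon_1$, we get $r(\tau)\le(1-\gamma)r_0$. Finally,
$W(r_0,\theta_0)\ge r_0-c(\theta_0)$, which exceeds $(1-\gamma)r_0$ for large $r_0$.
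\end{proof}

The threshold $v=\cos\varepsilon$ thus separates two behaviours. At or below it, the hazard
can close the range by only a bounded amount. Above it, the hazard can close a fixed
fraction of any initial range.

\section{Further Properties of the Solution and a Bearing-Only Strategy}
\label{sec:properties}

In this section, we first quantify the cost of bearing errors. We then remove the
dependence of the optimal manoeuvre on $m$ and $v$ for a constant-speed aircraft. Finally,
we consider other sensors and compare our strategy with that of \cite{MPW}.

\subsection{Cost of Bearing Errors and Relation to Earlier Games}

Proposition~\ref{prop:level} shows that $W$ is nondecreasing in $\theta$. Shifting $\kappa$
and $\theta$ together in \eqref{eq:W} therefore gives
\begin{equation}\label{eq:lipschitz}
0\le W(r,\theta)-W(r,\theta')\le B(0)\,(\theta-\theta'),\qquad
-\pi/3\le\theta'\le\theta\le\pi .
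\end{equation}
In the setting of Theorem~\ref{thm:value}(a), bearing errors thus cost at most
$B(0)\varepsilon$ relative to an exact sensor with the same reading. This bound is
independent of the range, although the uncertainty in the hazard's position grows with it.

For constant speed we have $B(0)=1+v$, and $W$ is elementary. It equals $r$ when
$\theta\ge\beta$. If $\theta<\beta$ and $m=W(r,\theta)>0$, then \eqref{eq:curve} gives
$r\exp(i\theta)+i=(A+\sin\kappa-iv)\exp(i\kappa)$, where
$A+\sin\kappa=m+\sin\beta+v(\beta-\kappa)>0$. Let $D$ and $\alpha$ be the modulus and
principal argument of $r\exp(i\theta)+i$. Then
\[
W(r,\theta)=\sqrt{D^2-v^2}-\sqrt{1-v^2}-v\big(\beta-\alpha-\arcsin(v/D)\big).
\]
The parts of the level curves with $0\le\theta\le\beta$ are the optimal trajectories of
\cite{MPW} and the barriers of \cite{ETP15}. Theorem~\ref{thm:value} shows that their
continuations across the nose, which play no role with perfect information, solve the game
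with errors.

\subsection{Optimal Bearing-Only Strategy}

Let $U=\{(1,1)\}$. With the notation of Sec.~\ref{sec:aircraft}, consider the turn
$e=E(\psi)$ with $\psi=\hat\theta+t$, in which the attitude rotates only in the plane of
$a$ and $n$. The directions $F(\alpha)=E(\psi-\pi+\alpha)$ are fixed in body axes, and
$F(0)=-e$. The same is true of the quarter of the sphere
\[
Q=\{q\in\mathbb S:\ \ip{q}{F(-\varepsilon)}\ge0\ge\ip{q}{F(\pi/2-\varepsilon)}\}.
\]
Our strategy is the following.
\begin{quote}
Fly this turn until the time $t_s$, and fly straight afterwards. Here $t_s$ is the infimum
of the times $t$ at which either $\hat\theta+t=\pi$, or
$\hat\theta+t\ge\pi/2+2\varepsilon$ and the report meets $Q$ in body axes.
\end{quote}
The first report fixes the plane and direction of the turn. Later reports can only end it.
The closed loop has solutions even for $\varepsilon=0$, since the bearing is continuous and
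$Q$ is closed, so that the infimum is attained.

\begin{theorem}\label{thm:strategy}
Let $U=\{(1,1)\}$, and consider the $\varepsilon$-error sensor with
$0\le\varepsilon\le\pi/3$. Suppose that $5\varepsilon\le\arccos v$, or that $d=2$ and
$v\le\cos\varepsilon$. Then the strategy above guarantees the optimal miss-distance
$W(r_0,\hat\theta-\varepsilon)$ for every $r_0$ and every first report.
\end{theorem}

\begin{proof}
Assume that $m=W(r_0,\theta_0)>0$. Take a maximiser $\kappa$ in \eqref{eq:W}, and let
$\varphi,\mu,\chi,k$ be as in Sec.~\ref{sec:aircraft}. We show that $r\ge m$ on $[0,t_s]$,
and that at time $t_s$ some unit vector $k^*$ satisfies
\begin{equation}\label{eq:kstar}
\ip{R}{k^*}\ge m,\qquad \angle(k^*,-e)\le\arccos v .
\end{equation}
This is enough, because $\ip R{k^*}$ is then nondecreasing during straight flight.

Since $\pi+\varepsilon\le2\pi-\beta$, Proposition~\ref{prop:turn} gives $\ip Rk\ge m$ during
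the turn while $\chi\le\pi+\varepsilon$. Suppose that $\chi$ reaches $\pi+\varepsilon$
before $t_s$. At that moment $\mu\le0$, $k=F(-\varepsilon)$, and
$\psi=\pi+2\varepsilon-\varphi>\pi/2+2\varepsilon$. From then until $t_s$, the stopping rule
implies that $b\notin Q$. The function $f=\ip{R}{F(-\varepsilon)}$ satisfies
\[
\dot f\ge\cos\varepsilon-v+\ip{R}{F(\pi/2-\varepsilon)},
\]
and the right side is positive when $f>0$ and $b\notin Q$. Hence $f\ge m$ until $t_s$, and
we take $k^*=F(-\varepsilon)$.

Otherwise $\chi\le\pi+\varepsilon$ and $\ip Rk\ge m$ throughout $[0,t_s]$. We now work at
time $t_s$. If $\angle(k,-e)\le\varepsilon$, take $k^*=k$. So assume that
$\angle(k,-e)>\varepsilon$. If $\mu\le0$, then $k=F(\pi-\chi)$ with
$\varepsilon<\pi-\chi\le\pi-\psi$. If $\mu>0$, then $k$ is within $\varepsilon$ of
$a=F(\pi-\psi)$. In either case $\psi<\pi$, so the turn was ended by the reports and
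$\psi\ge\pi/2+2\varepsilon$. Using continuity of the bearing, we conclude that
\[
\angle(b,q)\le2\varepsilon\ \text{ for some }q\in Q,\qquad
\angle(k,F(\alpha))\le\varepsilon\ \text{ for some }\alpha\in[0,\pi/2-2\varepsilon].
\]

Suppose first that $5\varepsilon\le\arccos v$. By the definition of $Q$, the expression
\[
\ip{q}{F(\alpha)}=\cos(\alpha+\varepsilon)\ip{q}{F(-\varepsilon)}
+\sin(\alpha+\varepsilon)\ip{q}{F(\pi/2-\varepsilon)}
\]
is nonincreasing in $\alpha$ on this interval. Thus $\angle(q,-e)\le\angle(q,F(\alpha))$,
and the triangle inequality gives $\angle(b,-e)\le\angle(b,k)+5\varepsilon$. A point $k^*$
of $\scap(-e,\arccos v)$ nearest to $b$ therefore has $\angle(b,k^*)\le\angle(b,k)$, which
proves \eqref{eq:kstar}.

Suppose instead that $d=2$. Then $k=F(\alpha_k)$ and $b=F(\alpha_b)$, where
\[
-\pi/2-3\varepsilon\le\alpha_b\le\varepsilon<\alpha_k\le\pi/2-\varepsilon .
\]
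In particular $\varepsilon<\pi/4$ and $0<\alpha_k-\alpha_b<3\pi/2$. As $\ip bk>0$, we must
have $\alpha_k-\alpha_b<\pi/2$. So $k^*=F(\varepsilon)$ is closer to $b$ than $k$ is, and
\eqref{eq:kstar} holds.
\end{proof}

For errors of $1^\circ$, Theorem~\ref{thm:strategy} covers all speed ratios up to $0.996$
in three dimensions.

\subsection{Limited Fields of View, Multiple Hazards, and Quantised Bearings}

Against slower hazards, the later reports can be dispensed with entirely.

\begin{proposition}\label{prop:onelook}
Let $U=\{(1,1)\}$, $\varepsilon\le\pi/4$, and $v\le1/\sqrt2$. Let the aircraft turn at full
rate until $\psi=\max\{\hat\theta,3\pi/4+\varepsilon\}$ and then fly straight. Every hazard
that starts at any range $r_0$ on a bearing in $\scap(a,\varepsilon)$ is then kept at
distance at least $W(r_0,\hat\theta-\varepsilon)$.
\end{proposition}

\begin{proof}
Assume that $W>0$, and take a maximiser $\kappa$ in \eqref{eq:W}. We have $\psi\le\pi$ at
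all times. The final value of $\chi$ is $\max\{\kappa,3\pi/4+\varphi\}$, which lies in
$[3\pi/4,5\pi/4]\subseteq[\beta,2\pi-\beta]$. The manoeuvre is thus a committed turn with
parameter $\kappa$, and Proposition~\ref{prop:turn} applies.
\end{proof}

The manoeuvres of Theorem~\ref{thm:value}(a) and Proposition~\ref{prop:onelook} use only the
first report. Their guarantees therefore persist if the hazard leaves the field of view,
and they hold simultaneously for any number of hazards that start within the reported cap.
For quantised bearings, our bounds coincide in the plane and differ only at second order in
the cell size otherwise.

\begin{proposition}\label{prop:cells}
Let $0<\varepsilon\le\pi/3$ and $v\le\cos\varepsilon$, and consider any envelope and sensor.
If $d=2$ and $C$ is an arc of length at most $2\varepsilon$, then
$J(r_0,C)=W(r_0,\theta_C)$. In any dimension, if $C$ is spherically convex with diameter
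$h\le\varepsilon$, then
\[
W(r_0,\theta_C)-B(0)\zeta\le J(r_0,C)\le W(r_0,\theta_C),
\]
where $\zeta=\varepsilon-\arccos(\cos\varepsilon/\cos h)$. For fixed $\varepsilon$, we have
$\zeta=\frac12h^2\cot\varepsilon+O(h^4)$.
\end{proposition}

\begin{proof}
The upper bounds are Proposition~\ref{prop:upper}. The lower bound of
Theorem~\ref{thm:value}(a) applies to every cap of radius at most $\varepsilon$ that
contains $C$. This settles the case of an arc, which is itself a cap. It also settles the
case $\theta_C\ge\pi-\varepsilon$, where $C\subseteq\scap(-e_0,\pi-\theta_C)$.

In the remaining case, let $b_0$ be a boundary point of $C$ nearest to $e_0$. By convexity,
there is a unit vector $n'\perp b_0$ with $\ip{b}{n'}\ge0$ on $C$ and
$e_0=b_0\cos\theta_C-n'\sin\theta_C$. Put
$a=b_0\cos(\varepsilon-\zeta)+n'\sin(\varepsilon-\zeta)$. Every $b\in C$ has
$\ip ba\ge\cos h\cos(\varepsilon-\zeta)=\cos\varepsilon$, so
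$C\subseteq\scap(a,\varepsilon)$. Also
$\angle(e_0,a)-\varepsilon\ge\theta_C-\zeta$. The claim follows from \eqref{eq:lipschitz}.
\end{proof}

\subsection{Comparison with Turning Away from the Current Bearing}

The strategy of \cite{MPW} turns at full rate away from the current bearing. The next
proposition is an instance of the sensitivity to noise described in \cite{SMTT}.

\begin{proposition}\label{prop:fragile}
Let $U=\{(1,1)\}$ and $0\le\hat\theta<\varepsilon\le\pi/3$. Suppose that the aircraft always
turns at full rate away from the centre of the current report of the $\varepsilon$-error
sensor. Then, from every initial range, there are valid reports that lead it into a
stationary hazard.
\end{proposition}

\begin{proof}
Place the hazard at $r_0e_0$, and choose $h\in(0,\varepsilon/3]$ so that $r_0/(4\sin h)$ is
an integer. In a plane containing $e_0$, turning left for time $h$, right for time $2h$, and
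left for time $h$ restores the heading and advances the aircraft by $(4\sin h)e_0$.
Repeating this block gives a path that ends at the hazard.

All headings on this path are within $h$ of $e_0$. So is the line of sight, which is an
integral of future headings. Hence $\theta\le2h$, and the directions at angle $h$ to the
left and right of the nose are both valid report centres. For $t>0$, report the right one
while the path turns left and the left one while it turns right. The aircraft then follows
the path.
\end{proof}

\section{Numerical Illustration}\label{sec:numbers}

By Theorem~\ref{thm:value}(a), $r_m(-\varepsilon)$ is the least detection range from which
separation $m$ can be guaranteed whatever the first report. As in several of the test cases
in \cite{MPW}, we take a constant speed of 60 knots and a bank angle of $60^\circ$, giving a
turn radius of $56.1$~m. We set $m$ to the near mid-air collision threshold of $152.4$~m.
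Table~\ref{tab:ranges} is evaluated directly from \eqref{eq:curve} and involves no
simulation.

\begin{table}[ht]
\centering
\caption{Least detection range that guarantees a separation of $152.4$~m.}
\label{tab:ranges}
\begin{tabular}{cccc}
\toprule
Speed ratio $v$ & $\varepsilon=0$ & $\varepsilon=2^\circ$ & $\varepsilon=10^\circ$\\
\midrule
$0$ & 201 m & 203 m & 211 m\\
$0.75$ & 274 m & 277 m & 292 m\\
\bottomrule
\end{tabular}
\end{table}

Even errors of $10^\circ$ add less than 20~m to the required range. In contrast,
Proposition~\ref{prop:fragile} shows that no detection range suffices in the last two
columns if the aircraft turns away from the current measurement.

\section{Conclusion}\label{sec:conclusion}

We have found the best guaranteed miss-distance against an agile hazard for bearing errors
$\varepsilon\le\pi/3$ and speed ratios $v\le\cos\varepsilon$, and shown that the formula
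fails at long range above this speed. Below the threshold, any attainable separation can be
secured by committing to one turn after the first measurement.

Two gaps remain. For $\cos\varepsilon<v\le1$, we have located the value only to within
$\varepsilon^2r_0/2$. For $d\ge3$, we do not know whether a single strategy can be optimal
at all ranges for every $v\le\cos\varepsilon$. At constant speed we have proved this when
$5\varepsilon\le\arccos v$, and when $v\le1/\sqrt2$ and $\varepsilon\le\pi/4$. Randomised
strategies, bounded longitudinal acceleration, unequal horizontal and vertical turn limits,
and hazards in widely different directions also remain to be studied.

\begin{thebibliography}{99}

\bibitem{MPW} Molloy, T.~L., Perez, T., and Williams, B.~P., ``An Optimal
Bearing-Only-Information Strategy for Unmanned Aircraft Collision Avoidance,''
arXiv:2004.09744, 2020.

\bibitem{Merz} Merz, A.~W., ``Optimal Evasive Maneuvers in Maritime Collision Avoidance,''
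\emph{Navigation}, Vol.~20, 1973.

\bibitem{ETP15} Exarchos, I., Tsiotras, P., and Pachter, M., ``On the Suicidal Pedestrian
Differential Game,'' \emph{Dynamic Games and Applications}, Vol.~5, 2015.

\bibitem{ETP16} Exarchos, I., Tsiotras, P., and Pachter, M., ``UAV Collision Avoidance Based
on the Solution of the Suicidal Pedestrian Differential Game,'' \emph{AIAA Guidance,
Navigation, and Control Conference}, 2016.

\bibitem{Isaacs} Isaacs, R., \emph{Differential Games}, Wiley, 1965.

\bibitem{SL} Scott, W.~L., and Leonard, N.~E., ``Optimal Evasive Strategies for Multiple
Interacting Agents with Motion Constraints,'' \emph{Automatica}, Vol.~94, 2018.

\bibitem{BMS} Braun, P., Molloy, T.~L., and Shames, I., ``Prying Pedestrian
Surveillance-Evasion: Minimum-Time Evasion from an Agile Pursuer,'' arXiv:2411.19376, 2024.

\bibitem{BCMS} Braun, P., Coutinho, D., Molloy, T.~L., and Shames, I., ``Semi-Explicit
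Solutions to the Prying-Pedestrian Surveillance-Evasion Differential Game and Extensions to
Two Pursuers,'' arXiv:2607.21087, 2026.

\bibitem{Marinho} Marinho, T., Amrouche, M., Stipanovi\'c, D., Cichella, V., and
Hovakimyan, N., ``Biologically Inspired Collision Avoidance Without Distance Information,''
arXiv:2103.12239, 2021.

\bibitem{WK} Wang, B., and Krstic, M., ``Nonholonomic Directional Pursuit and Evasion:
Global Feedbacks,'' arXiv:2606.21742, 2026.

\bibitem{VI} Vander Hook, J., and Isler, V., ``Pursuit and Evasion with Uncertain Bearing
Measurements,'' Technical Report 14-002, University of Minnesota, 2014.

\bibitem{SMTT} Sanfelice, R.~G., Messina, M.~J., Tuna, S.~E., and Teel, A.~R., ``Robust
Hybrid Controllers for Continuous-Time Systems with Applications to Obstacle Avoidance and
Regulation to Disconnected Set of Points,'' \emph{American Control Conference}, 2006.

\bibitem{BBD} Berkane, S., Bisoffi, A., and Dimarogonas, D.~V., ``Obstacle Avoidance via
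Hybrid Feedback,'' \emph{IEEE Transactions on Automatic Control}, Vol.~67, 2022.

\bibitem{KS} Krasovskii, N.~N., and Subbotin, A.~I., \emph{Game-Theoretical Control
Problems}, Springer, 1988.

\end{thebibliography}
\end{document}
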